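# A multi-level lifted LP-relaxation for the $p$-center problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $p$-center problem asks for $p$ facilities that minimize the largest distance from a customer to its nearest facility. Gaar and Sinnl showed that repeatedly lifting a linear programming (LP) relaxation with its own lower bound reaches the fractional set cover bound of Elloumi, Labbé and Pochet. We embed their relaxation as the first level of a sequence of explicit LPs. For fixed $t$, level $t$ has polynomial size and gives a valid bound for every instance.

For points in the plane, and more generally for networks excluding a fixed minor, we prove that $(1+O(t^{-1/2}))p$ facilities serve all customers within the level-$t$ bound. The bound of Gaar and Sinnl can require a factor approaching $3/2$ in the plane. We also prove that the final LP solution is close to the integer set cover hull, and that the exponent $1/2$ is optimal for the inequalities behind our analysis.

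**Keywords:** location; $p$-center problem; lifting; integrality gap; graph separators

## 1 Introduction

The (vertex) $p$-center problem (pCP) models location decisions that are judged by the worst-served customer. An instance consists of a set $I$ of $n$ customers, a set $J$ of $m$ locations, distances $d_{ij}\ge0$ and an integer $1\le p\le m$. Let $D$ be the set of all distances, and put
$$OPT(q)=\min_{S\subseteq J,\ 1\le|S|\le q}\ \max_{i\in I}\ \min_{j\in S}d_{ij}.$$
The task is to compute $OPT(p)$. Writing $y(R)=\sum_{j\in R}y_j$, the LP-relaxation of the textbook formulation is
$$\min\Big\{z:\ y(J)=p,\ \ \sum_{j}x_{ij}=1,\ \ 0\le x_{ij}\le y_j\le1,\ \ z\ge\sum_jd_{ij}x_{ij}\quad\forall i,j\Big\}.\tag{LP}$$

Stronger bounds come from set covering. For a radius $r$, let $N(i)=\{j:d_{ij}\le r\}$, and for $A\subseteq I$ let $N(A)=\bigcup_{i\in A}N(i)$. A *cover* of $A$ is a set of locations meeting every $N(i)$ with $i\in A$. A *fractional cover* of $A$ is a vector $y\in[0,1]^J$ with $y(N(i))\ge1$ for all $i\in A$. Let $\tau(A)$ be the least size of a cover, and $\tau^*(A)$ the least value $y(J)$ of a fractional cover. The radius will be clear from the context.

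Then $OPT(p)$ is the least radius with $\tau(I)\le p$. The bound $LB^*$ of Elloumi et al. (2004) is the least radius with $\tau^*(I)\le p$.

Gaar and Sinnl (2022) project (LP) onto $(y,z)$ and lift it with a known lower bound $LB$, replacing $d_{ij}$ by $\max\{LB,d_{ij}\}$. Let $\mathcal L(LB)$ be the resulting value. Their main result (Theorems 9 and 13 there) says that $\mathcal L(LB)=LB$ exactly when $\tau^*(I)\le p$ at radius $LB$. Hence the least fixed point $LB^\#$ of $\mathcal L$ equals $LB^*$.

### 1.1 Contribution and outline

We move the fixed point from fractional covers to nearly integral ones. For every $t\ge1$ we give an LP with $O(m(nm)^t)$ variables and constraints. Its least fixed point $LB^\#_t$ satisfies
$$LB^*=LB^\#_1\le LB^\#_2\le\dots\le LB^\#_{p+1}=OPT(p)$$
on every instance. Our main result, Theorem 10, states that
$$OPT\big(\lfloor(1+C_h/\sqrt t\,)\,p\rfloor\big)\ \le\ LB^\#_t\ \le\ OPT(p)\tag{1}$$
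whenever the distances come from a $K_h$-minor-free network. The constant $C_h$ depends only on $h$, and nothing is lost in the radius. The class contains all instances in the plane, including the TSPLIB instances with rounded distances used by Gaar and Sinnl. The LP itself uses only the distance matrix.

Some extra facilities are unavoidable in (1) unless P = NP, because the pCP is NP-hard on planar networks (Kariv and Hakimi, 1979). With exactly $p$ facilities, we bound the ratio $OPT(p)/LB_t^\#$ on average over $p$.

Section 2 introduces the relaxation. Section 3 proves (1), bounds the distance to the integer hull, and shows that $LB^*$ has no comparable guarantee. Section 4 shows that the inequalities used in the proof cannot give a better rate, and Section 5 concludes.

### 1.2 Literature review

Relaxations related to $LB^*$ were studied by Çalık and Tansel (2013) and by Ales and Elloumi (2018), who also iterate an LP on truncated distances. Ales et al. (2024) review recent exact methods. The lifting has since been transferred to variants of the pCP, where its fixed points are again described by fractional covering problems (Gaar and Sinnl, 2023; Gaar et al., 2026). With exactly $p$ facilities, $LB^*\ge OPT(p)/3$ for metric distances (Elloumi et al., 2004), and edge covers give the factor $1+\sqrt3$ for Euclidean distances (Nagarajan et al., 2020).

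For covering by balls in planar and minor-free graphs, constant-factor results are due to Chepoi et al. (2007), Bousquet et al. (2021), and Browne and Chang (2026). Local search approximates the cover number within $1+\varepsilon$ in the plane (Mustafa and Ray, 2010) and in minor-free networks (Filtser and Le, 2021). Running such a scheme for every radius also yields a number sandwiched as in (1). That number does not come from a relaxation, and it is certified as a lower bound only through the structural assumption. What is new here is that an explicit, always valid LP of polynomial size has this strength.

The closest LP result we know is that of Magen and Moharrami (2009). They obtain gaps of $1+\varepsilon$ for Sherali–Adams relaxations of vertex cover and independent set in minor-free graphs. There the constraint graph itself excludes a minor. In the pCP the sets $N(i)$ can be arbitrarily large and overlap heavily.

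Our tools have the following origins.

- Polynomial-size relaxations implying all covering inequalities of bounded pitch are due to Bienstock and Zuckerberg (2004). Our recursion adapts the disjunctive approach of Fiorini et al. (2021) to the lifted objective.
- Voronoi separators for covering problems appear in Marx and Pilipczuk (2015).
- The sampling argument follows Clarkson and Shor (1989), and the recursive splitting follows Lipton and Tarjan (1980).
- Random parity equations are a standard source of integrality gaps (Schoenebeck, 2008).

## 2 A multi-level LP-relaxation for the $p$-center problem

We state the relaxation in Section 2.1 and study its fixed points in Section 2.2. Section 2.3 derives the inequalities that hold at a fixed point. The distances are arbitrary throughout this section.

### 2.1 The relaxation

A *history* is a sequence $\sigma=(i_1,j_1,\dots,i_k,j_k)$ of customer–location pairs, and its length is $|\sigma|=k$. We write $\sigma ij$ for $\sigma$ extended by $(i,j)$.

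For every history of length at most $t$ we use variables $x_\sigma\ge0$ and $y^\sigma\in\mathbb R^J_{\ge0}$. We set $x_\emptyset=1$ and $y=y^\emptyset$. For a random solution, $x_\sigma$ would be the probability that all assignments in $\sigma$ are made, and $y^\sigma_\ell$ the probability that in addition $\ell$ is open. The relaxation $(\mathrm{PCLB}_t)$ is
$$
\begin{aligned}
\mathcal L_t(LB)=\min\quad& z\\
\text{s.t.}\quad& y(J)=p,\qquad y\le 1, &&\text{(2a)}\\
&\textstyle\sum_{j\in J}x_{\sigma ij}=x_\sigma, &&\text{(2b)}\\
&\textstyle\sum_{j\in J}y^{\sigma ij}\le y^\sigma, &&\text{(2c)}\\
&x_{\sigma ij}\le y^{\sigma ij}_j\qquad\forall j\in J, &&\text{(2d)}\\
&\textstyle z\ge LB+\sum_{j\in J}\max\{d_{ij}-LB,0\}\,x_{\sigma ij}. &&\text{(2e)}
\end{aligned}
$$
Constraints (2b)–(2e) are imposed for all $i\in I$ and all $\sigma$ with $|\sigma|<t$.

**Lemma 1.** *For all $LB\ge0$ and $t\ge1$,*
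$$LB\le\mathcal L_t(LB)\le\mathcal L_{t+1}(LB)\le\max\{LB,OPT(p)\}.$$
*Moreover, $\mathcal L_1=\mathcal L$.*

*Proof.* The first inequality follows from (2e). The second follows by dropping the longest histories.

For the third, take an optimal set $S$ of $p$ locations, with incidence vector $\chi_S$, and assign each customer to a nearest member of $S$. Put $x_\sigma=1$ if all pairs of $\sigma$ belong to this assignment, and $x_\sigma=0$ otherwise. Together with $y^\sigma=x_\sigma\chi_S$ and $z=\max\{LB,OPT(p)\}$, this is feasible.

For $t=1$, (2c) and (2d) imply $x_{ij}\le y_j$. Conversely, if $x_{ij}\le y_j$, then $y^{ij}=x_{ij}\chi_{\{j\}}$ satisfies both. So $(\mathrm{PCLB}_1)$ is equivalent to (LP) with distances $\max\{LB,d_{ij}\}$. Its value is $\mathcal L(LB)$ by the projection theorem of Gaar and Sinnl (2022, Theorem 1). ∎

### 2.2 The resulting lower bound

By (2e), $\mathcal L_t(r)=r$ holds if and only if (2a)–(2d) have a solution with
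$$x_{\sigma ij}=0\quad\text{whenever }d_{ij}>r.\tag{3}$$
This condition persists when $r$ grows, and it changes only at values of $D$. It fails below $\min D$ and holds at $OPT(p)$. Thus the following minimum exists and lies in $D$.

**Definition 2.** Let $LB_t^\#=\min\{r\ge0:\mathcal L_t(r)=r\}$.

Lemma 1 gives $LB^*=LB_1^\#\le LB_2^\#\le\dots\le OPT(p)$. Binary search on $D$ computes $LB_t^\#$ with $O(\log(nm))$ LPs.

The iteration of Gaar and Sinnl also finds it: start at $\min D$, solve the LP, round its value up to $D$, and repeat. For $LB<LB_t^\#$ we have $\mathcal L_t(LB)>LB$. A solution satisfying (3) for $r=LB_t^\#$ shows that $\mathcal L_t(LB)\le LB_t^\#$, because $x_\sigma\le1$.

### 2.3 Connection to rank inequalities

**Lemma 3.** *If $\mathcal L_t(r)=r$, then every optimal solution satisfies the rank inequalities*
$$y(N(A))\ge\min\{\tau(A),t\}\qquad\forall A\subseteq I\tag{4}$$
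*at radius $r$.*

*Proof.* The solution satisfies (3), so all sets $N(i)$ are nonempty. We show by induction on $k$ that
$$y^\sigma(N(A))\ge x_\sigma\min\{\tau(A),k\}\qquad\text{whenever }|\sigma|=t-k.$$
This is trivial if $k=0$ or $A=\emptyset$. Otherwise fix $i\in A$. For $j\in N(i)$, let $A_j=\{i'\in A:j\notin N(i')\}$. Then $N(A_j)\subseteq N(A)\setminus\{j\}$ and $\tau(A_j)\ge\tau(A)-1$. By (2d) and induction,
$$y^{\sigma ij}(N(A))\ \ge\ y_j^{\sigma ij}+y^{\sigma ij}(N(A_j))\ \ge\ x_{\sigma ij}\min\{\tau(A),k\}.$$
Summing over $j\in N(i)$ and using (2b), (2c) and (3) completes the induction. ∎

Taking $A=I$ and $t=p+1$ gives $\tau(I)\le p$. Hence $LB^\#_{p+1}=OPT(p)$.

## 3 Strength of the lower bound

Section 3.1 describes the instances we treat. Section 3.2 splits a fractional cover into small parts with little overlap. In Section 3.3 we apply (4) to these parts, and in Section 3.4 we compare the outcome with $LB^*$.

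### 3.1 Network instances

**Definition 4.** Let $h\ge3$. An *$h$-network instance* is given by a connected $K_h$-minor-free graph $G$ with positive edge lengths and $J\subseteq V(G)$. Each customer $i$ has a vertex $v_i$ and a nondecreasing function $f_i$ such that $d_{ij}=f_i(\operatorname{dist}_G(v_i,j))$.

The functions $f_i$ allow customer weights and rounding. Points in the plane, under any norm, form a 5-network instance: draw all segments between the points and make the crossings into vertices. Coinciding locations can be separated by attaching every location through a pendant edge of length one and shifting the $f_i$.

In Sections 3.1–3.3 we fix an $h$-network instance and a radius at which all $N(i)$ are nonempty. All constants depend only on $h$. We use three known results.

**(T1)** A simple $K_h$-minor-free graph on $k$ vertices has at most $\kappa k$ edges, for a constant $\kappa$ (Mader, 1967).

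**(T2)** Let $\Gamma$ be the intersection graph of $K\ge2$ connected vertex sets of a $K_h$-minor-free graph. Then one can delete $O(\sqrt{|E(\Gamma)|})$ vertices of $\Gamma$ so that every remaining component has at most $2K/3$ vertices. This theorem is due to Lee (2017). His proof has a gap, and Davies et al. (2026) give a new proof.

**(T3)** If the set system $\{N(i):i\in I\}$ has VC-dimension less than $h$, then $\tau(A)=O(\tau^*(A)\log(2\tau^*(A)))$ for nonempty $A\subseteq I$. This is the $\varepsilon$-net theorem of Haussler and Welzl (1987). In particular, $\tau(A)\le c_0\,\tau^*(A)^{3/2}$ for a constant $c_0$.

For a vertex $v$, let $\prec_v$ order the locations by their distance from $v$ in $G$, with ties broken by one fixed order of $J$. Each $N(i)$ is an initial segment of $\prec_{v_i}$.

For $R\subseteq J$, the *cell* of $j\in R$ is the set of vertices at which $j$ is the first member of $R$. Let $\operatorname{Vor}(R)$ be the graph on $R$ in which two locations are adjacent if an edge of $G$ joins their cells.

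**Lemma 5.**

(a) *If $w$ lies on a shortest path from $v$ to $j$ and $j'\prec_wj$, then $j'\prec_vj$.*

(b) *$\operatorname{Vor}(R)$ is a minor of $G$. The first two members of $R$ at any vertex are adjacent in $\operatorname{Vor}(R)$.*

(c) *The set system $\{N(i):i\in I\}$ has VC-dimension less than $h$.*

*Proof.* (a) We have
$$\operatorname{dist}(v,j')\le\operatorname{dist}(v,w)+\operatorname{dist}(w,j')\le\operatorname{dist}(v,w)+\operatorname{dist}(w,j)=\operatorname{dist}(v,j).$$
A tie at $v$ forces a tie at $w$, and both ties are broken in the same way.

(b) The cells are disjoint. The cell of $j$ contains $j$ and is connected by (a). Hence $\operatorname{Vor}(R)$ is a minor of $G$.

Suppose that $j'$ is first and $j$ is second at $v$. By (a), no member of $R$ other than $j'$ precedes $j$ anywhere on a shortest path from $v$ to $j$. This path stays in the two cells and meets both, so $j$ and $j'$ are adjacent.

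(c) If a set $R$ of $h$ locations were shattered, every pair in $R$ would equal some $N(i)\cap R$. By (b), $\operatorname{Vor}(R)=K_h$ would be a minor of $G$. ∎

### 3.2 Splitting a fractional cover

The next lemma is the key step. Locations that share a customer can form a dense graph. We therefore separate a sparse graph instead, which records only the nearest unit of $y$ at each vertex. The customers that still reach across the separator turn out to be cheap to cover.

**Lemma 6.** *There is a constant $c\ge1$ with the following property. Let $y$ be a fractional cover of $A$ with $M=y(N(A))\ge2$. Then $A$ can be partitioned into $A_0,A_1,A_2$ such that*
$$\tau^*(A_0)\le c\sqrt M,\qquad y(N(A_1)\cap N(A_2))\le c\sqrt M,$$
$$y(N(A_1)),\ y(N(A_2))\le\tfrac23M+c\sqrt M.$$

*Proof.* Make $\lceil my_j\rceil\le m$ copies of each $j\in N(A)$. The number $K$ of copies satisfies $mM\le K\le m(M+1)$. Extend each $\prec_v$ to the copies, using a fixed numbering of the copies of each location. Lemma 5(a) remains true for copies.

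Let $\Lambda(v)$ be the set of the first $m$ copies at $v$. For a copy $a$, let $V_a=\{v:a\in\Lambda(v)\}$. This set contains the location of $a$ and is connected by Lemma 5(a).

Let $\Gamma$ be the graph on the copies in which $a$ and $b$ are adjacent if $V_a$ and $V_b$ intersect or are joined by an edge. To see that (T2) applies to $\Gamma$, subdivide every edge of $G$ and add to each $V_a$ the subdivision vertices adjacent to it. The subdivided graph is still $K_h$-minor-free, and $\Gamma$ is the intersection graph of the enlarged sets.

*Step 1: $\Gamma$ is sparse.* At most $mK$ edges join copies of the same location. Let $E'$ be the set of the other edges. Sample each copy independently with probability $\pi=1/(4m)$, and let $R$ be the set of locations with a sampled copy.

For $ab\in E'$, fix equal or adjacent vertices $v,w$ with $a\in\Lambda(v)$ and $b\in\Lambda(w)$. Call $ab$ *visible* if the sampled copies in $\Lambda(v)\cup\Lambda(w)$ are exactly $a$ and $b$. This has probability at least $\pi^2(1-\pi)^{2m}\ge\pi^2/2$.

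The locations of a visible edge $ab$ are adjacent in $\operatorname{Vor}(R)$. Indeed, if $b\in\Lambda(v)$ or $a\in\Lambda(w)$, they are the first two members of $R$ at a vertex, and Lemma 5(b) applies. Otherwise $v$ and $w$ lie in their respective cells.

Moreover, $a$ and $b$ are the lowest-numbered sampled copies of their locations. So different visible edges give different edges of $\operatorname{Vor}(R)$. Taking expectations in (T1) yields $|E'|\pi^2/2\le\kappa\pi K$. Therefore
$$|E(\Gamma)|\le(8\kappa+1)mK\le(16\kappa+2)m^2M.$$

*Step 2: the partition.* By (T2), the copies can be partitioned into $Y,P_1,P_2$ such that no edge of $\Gamma$ joins $P_1$ and $P_2$, and
$$|Y|\le c_1m\sqrt M,\qquad |P_1|,|P_2|\le2K/3$$
for a constant $c_1$. To form $P_1$, collect components of $\Gamma-Y$ in order of decreasing size until at least $K/3$ copies are collected or none remain.

Give a vertex $v$ color $k\in\{1,2\}$ if $\Lambda(v)$ meets $P_k$, and color $0$ if $\Lambda(v)\subseteq Y$. By the definition of $\Gamma$, every vertex has exactly one color, and no edge of $G$ joins colors 1 and 2.

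Let $y'_j$ be the number of copies of $j$ in $Y$, divided by $m$. Define
$$A_0=\{i\in A:y'(N(i))\ge1\}.$$
Then $\tau^*(A_0)\le|Y|/m\le c_1\sqrt M$.

For $i\in A$, the initial segment $N(i)$ has at least $m$ copies, so it contains the location of every copy in $\Lambda(v_i)$. Hence $i\in A_0$ if $v_i$ has color 0. For $k=1,2$, let $A_k$ consist of the $i\in A\setminus A_0$ for which $v_i$ has color $k$.

*Step 3: all copies of locations in $N(A_k)$ lie in $P_k\cup Y$.* By symmetry, take $k=1$. Suppose that $i\in A_1$, that $j\in N(i)$, and that a copy $a$ of $j$ lies in $P_2$. Then the vertex $j$ has color 2. A shortest path from $v_i$ to $j$ must therefore contain a vertex $w$ of color 0.

Since $a\notin\Lambda(w)$, all $m$ copies in $\Lambda(w)\subseteq Y$ precede $a$ at $w$. By Lemma 5(a) they also precede $a$ at $v_i$, so their locations belong to $N(i)$. This gives $y'(N(i))\ge1$, contradicting $i\notin A_0$.

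It follows that $y(N(A_1)\cap N(A_2))\le|Y|/m$ and
$$y(N(A_k))\le\frac{|P_k|+|Y|}m\le\tfrac23(M+1)+c_1\sqrt M.$$
The lemma holds with $c=c_1+1$. ∎

We now apply Lemma 6 recursively. Fix a fractional cover $y$ of $A$ and a threshold $s\ge s_0:=(12c)^2$. For $B\subseteq A$, call $M_B=y(N(B))$ the *mass* of $B$.

Starting from $A$, split every set $B$ of mass greater than $s$ into a *remainder* $B_0$ and two *children* $B_1,B_2$. Only the children are split further. Since $c\sqrt{M_B}\le M_B/12$,
$$M_{B_1},M_{B_2}\le\tfrac34M_B,\qquad M_{B_1}+M_{B_2}\le\big(1+c/\sqrt{M_B}\big)M_B.\tag{5}$$
We obtain a finite binary tree. Its leaves have mass at most $s$, and together with the remainders they partition $A$.

**Lemma 7.** *The total mass of the leaves is at most $\min\{2,\,1+16c/\sqrt s\}\,M_A$. For $\beta\in\{1/2,3/4\}$,*
$$\sum_{B\text{ split}}M_B^\beta\le30\,s^{\beta-1}M_A.$$

*Proof.* Divide the mass of each node by the product of $1+c/\sqrt{M_B}$ over its proper ancestors $B$. By (5), the normalized masses of two children sum to at most that of their parent. Thus every antichain of the tree has normalized mass at most $M_A$.

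The masses of the proper ancestors of a node exceed $s$ and grow by a factor of at least $4/3$ towards the root. So each product is at most
$$\exp\Big(\frac c{\sqrt s}\sum_{k\ge0}(3/4)^{k/2}\Big)\le e^{8c/\sqrt s}\le\min\{2,\,1+16c/\sqrt s\}.$$
The leaves form an antichain, which proves the first claim.

For each $k\ge0$, the nodes with mass in $(s(4/3)^k,\,s(4/3)^{k+1}]$ also form an antichain. Their total mass is at most $2M_A$. Hence the sum in the second claim is at most
$$2M_As^{\beta-1}\sum_{k\ge0}(3/4)^{k/4}\le30\,s^{\beta-1}M_A.\qquad∎$$

A first application gives a constant integrality gap. Results of this kind are known (see Section 1.2), and we derive the version we need.

**Lemma 8.** *There is a constant $\gamma\ge1$ such that $\tau(A)\le\gamma\,\tau^*(A)$ for all $A\subseteq I$.*

*Proof.* Build the tree for an optimal fractional cover of $A$ and $s=s_0$. By Lemma 5(c) and (T3), each leaf $B$ has $\tau(B)\le c_0\sqrt{s_0}\,M_B$. The remainder of each split set $B$ has $\tau(B_0)\le c_0c^{3/2}M_B^{3/4}$. By Lemma 7, these bounds sum to $O(M_A)$, and $M_A\le\tau^*(A)$. ∎

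### 3.3 The guarantee

**Theorem 9.** *There is a constant $C_h$ such that every $y\in[0,1]^J$ satisfying (4) has*
$$\tau(I)\le(1+C_h/\sqrt t\,)\,y(J).$$

*Proof.* Applying (4) to single customers shows that $y$ is a fractional cover of $I$. If $t<\gamma s_0$, the claim follows from Lemma 8 for any $C_h\ge\gamma\sqrt{\gamma s_0}$.

Otherwise build the tree for $A=I$ and $s=t/\gamma$. By Lemma 8, each leaf $B$ satisfies $\tau(B)\le\gamma M_B\le t$. Its rank inequality therefore improves this to $\tau(B)\le M_B$.

By Lemmas 6 and 8, each remainder satisfies $\tau(B_0)\le\gamma c\sqrt{M_B}$. Lemma 7 now gives
$$\tau(I)\le\sum_{B\text{ leaf}}M_B+\gamma c\sum_{B\text{ split}}\sqrt{M_B}\le\Big(1+\frac{(16+30\gamma)c\sqrt\gamma}{\sqrt t}\Big)y(J).\qquad∎$$

Combining this with Section 2 gives our main result.

**Theorem 10.** *For every $h$-network instance and every $t\ge1$, we have $LB^\#_t\ge LB^*$ and*
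$$OPT\big(\lfloor(1+C_h/\sqrt t\,)p\rfloor\big)\le LB_t^\#\le OPT(p).$$

*Proof.* Only the left inequality remains to be shown. At radius $LB_t^\#$, Lemma 3 provides a vector $y\in[0,1]^J$ with $y(J)=p$ that satisfies (4). By Theorem 9, at most $(1+C_h/\sqrt t\,)p$ locations cover $I$ at this radius. ∎

Thus an LP of size $(nm)^{O(1/\varepsilon^2)}$ suffices for the factor $1+\varepsilon$. The same tree also controls the LP solution itself, which at level one is only known to be a fractional cover.

**Theorem 11.** *If $\mathcal L_t(r)=r$, then the vector $y$ of every optimal solution is within $\ell_1$-distance $O(p/t^{1/3})$ of the convex hull of the incidence vectors of covers of $I$ at radius $r$.*

*Proof.* If $t^{2/3}<s_0$, Lemma 8 gives a cover at distance at most $(\gamma+1)p$, which suffices. Otherwise build the tree for $A=I$ and $s=t^{2/3}$.

For each leaf $B$, run the following process from $\sigma=\emptyset$. While $|\sigma|<t$ and the locations in $\sigma$ do not cover $B$, take the first uncovered customer $i\in B$. Pick $j$ with probability $x_{\sigma ij}/x_\sigma$, and pass to $\sigma ij$. By (3), the picked locations are distinct and lie in $N(B)$.

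Fix a location $\ell$. We claim that the probability of reaching $\sigma$ and picking $\ell$ afterwards is at most $y_\ell^\sigma$. This is trivial if $\sigma$ is never reached or the process stops there. Otherwise $\sigma$ is reached with probability $x_\sigma$. By backward induction, (2d) and (2c), the probability in question is at most
$$x_{\sigma i\ell}+\sum_{j\ne\ell}y_\ell^{\sigma ij}\le y^\sigma_\ell.$$
So $\ell$ is picked with probability at most $y_\ell$, and the expected number of picks is at most $M_B\le s$. By Markov's inequality, the process fails to cover $B$ with probability at most $s/t$.

Let $S$ consist of all picked locations, together with minimum covers of all remainders and all failed leaves. Then $S$ covers $I$. Put $\bar y_j=\Pr[j\in S]$, and let $k_j$ be the number of leaves $B$ with $j\in N(B)$. There are at least $k_j-1$ splits with $j\in N(B_1)\cap N(B_2)$. Lemmas 6–8 therefore give
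$$\sum_j\max\{\bar y_j-y_j,0\}\le(1+\gamma)c\sum_{B\text{ split}}\sqrt{M_B}+\frac{\gamma s}t\sum_{B\text{ leaf}}M_B=O(p/t^{1/3}).$$
The left side is the distance from $y$ to the componentwise maximum of $y$ and $\bar y$. That maximum lies in the convex hull, because $\bar y$ does and supersets of covers are covers. ∎

### 3.4 Comparison with the bound from the literature

Theorem 10 also limits the usual gap, with exactly $p$ facilities, on average over $p$. Write $LB_t^\#(p)$ to show the dependence on $p$.

**Corollary 12.** *Consider an $h$-network instance. Let $\varepsilon=C_h/\sqrt t$, $P\le m$ and $P'=\lfloor(1+\varepsilon)P\rfloor$, and suppose that $OPT(P')>0$. Then*
$$\sum_{p=1}^P\frac1p\ln\frac{OPT(p)}{LB_t^\#(p)}\ \le\ \varepsilon\,\ln\frac{OPT(1)}{OPT(P')}.\tag{6}$$

*Proof.* For $q<P'$, put $a_q=\ln(OPT(q)/OPT(q+1))\ge0$. By Theorem 10, the $p$-th logarithm on the left is at most the sum of the $a_q$ with $p\le q\le(1+\varepsilon)p-1$.

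A fixed $q$ occurs for at most $(q+1)\varepsilon/(1+\varepsilon)$ values of $p$. Each of them has $1/p\le(1+\varepsilon)/(q+1)$. So $a_q$ receives a total coefficient of at most $\varepsilon$, and the sum of the $a_q$ telescopes. ∎

For example, if $OPT(1)/OPT(P')\le P^b$, then the geometric mean of the ratios $OPT(p)/LB_t^\#(p)$, with weights $1/p$, is at most $e^{\varepsilon b}$. Neither this nor Theorem 10 holds for $LB^*$ with small $\varepsilon$.

**Observation 13.** *If $LB_t^\#$ is replaced by $LB^*$, then (1) fails for every factor below $3/2$, and (6) fails for all sufficiently small $\varepsilon$. This happens already in the Euclidean plane with $I=J$.*

*Proof.* Take the $4^L$ points $\sum_{a=0}^{L-1}100^au_a$ with $u_a\in\{0,1\}^2$. Fix $0\le k\le L-2$ and measure lengths in units of $100^k$.

Fixing the digits above $k$ gives $q=4^{L-1-k}$ blocks, at mutual distance more than $98$. Each block contains the four corners of a unit square, and each of its points is within $0.015$ of a corner.

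Weight $1/3$ on all corners is a fractional cover at radius $1.02$. If $p<2q$, some block contains at most one facility, so $OPT(p)\ge1.38$. Hence
$$LB^*(p)\le1.02\ \text{ for }p\ge4q/3,\qquad OPT(p)\ge1.38\ \text{ for }p<2q.$$
Taking $p=\lceil4q/3\rceil$ with $q$ large proves the first claim.

For each $k$, the values $3q/2\le p<2q$ contribute at least $\frac14\ln\frac43$ to the left side of (6). With $P=4^L/2$ and $\varepsilon<1$, the left side is therefore at least $\frac{L-1}4\ln\frac43$. The right side is at most $\varepsilon L\ln100$. ∎

## 4 Limits of the rank inequalities

We finally show that the rate in Theorem 9 is best possible, even on planar networks.

We use the vertex cover crossover of Garey et al. (1976). It is a planar graph $H$ with two pairs of *outlets*, which alternate on its outer face. It has two properties.

- For any choice of one outlet from each pair, some vertex cover of size 13 contains both chosen outlets.
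- A vertex cover containing $k\in\{0,1,2\}$ complete outlet pairs has size at least $13+k$.

**Theorem 14.** *There is a constant $\delta>0$ such that, for every $t\ge1$, some planar network instance has a radius and a vector $y\in[0,1]^J$ satisfying (4) with $y(J)=p$ and $\tau(I)\ge(1+\delta/\sqrt t\,)p$.*

*Proof. Step 1: parity equations.* Let $\alpha\in(0,1]$ be a small absolute constant, and let $\nu=\lceil\sqrt t/\alpha\rceil$. There is a system of $2^{13}\nu$ equations over $\mathbb F_2$ in $\nu$ variables, with at most seven variables per equation, such that the following hold.

- **(X1)** For every assignment and every set $W$ of at most $\nu/2$ variables, at least $\nu$ violated equations avoid $W$.
- **(X2)** The sum of any $k$ equations, $1\le k\le\alpha\nu$, involves at least three variables.

To see this, draw seven variables and a right-hand side for each equation, independently and uniformly. For a fixed assignment and set $W$, the expected number of equations counted in (X1) is at least $32\nu$. The Chernoff bound and a union bound show that (X1) fails with probability at most $4^\nu e^{-4\nu}<1/2$.

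If $k$ equations draw at least $5k$ distinct variables, then at least $3k$ variables are drawn exactly once. The probability that some $k$ equations draw fewer than $5k$ is at most
$$\binom{2^{13}\nu}{k}2^{7k}(7k/\nu)^{2k}\le4^{-k}$$
for $k\le\alpha\nu$ and small $\alpha$. So (X2) fails with probability at most $1/3$, and a suitable system exists.

By (X2), any set of at most $\alpha\nu$ equations is solvable. The coordinates of a uniformly random solution are uniform and pairwise independent, because the left-hand sides span no nonzero form in at most two variables.

*Step 2: the instance.* Write each equation as at most 64 clauses. For each variable, create an edge whose ends are its two literals. For each occurrence of a literal in a clause, create a *link*. It consists of a new path $a_1,\dots,a_{2\nu}$, called its *tail*, and an edge from the literal to $a_1$. The clause is incident with the last vertices $a_{2\nu}$ of its links.

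Draw this structure so that only the $O(\nu)$ edges from literals to tails cross, each pair at most once and no three at a common crossing. Replace each crossing by a copy of $H$. An edge with $k$ crossings becomes $k+1$ disjoint *connector* edges, which alternate with $k$ outlet pairs.

The locations are the vertices of the resulting graph. The customers are its edges and the clauses. Their incidence graph is planar. Give it unit lengths, join its components by edges of length two if necessary, and take radius one. Put
$$p=\nu+\nu\cdot\#\text{links}+13\cdot\#\text{crossings}=O(\nu^2).$$

*Step 3: $\tau(I)\ge p+\nu/2$.* A cover $S$ contains at least one literal of each variable, $\nu$ vertices of each tail, and 13 vertices of each copy of $H$. Call anything beyond these amounts *excess*.

Let $W$ be the set of variables with both literals in $S$. Each gives one unit of excess, so we may assume $|W|\le\nu/2$. Choose an assignment whose true literals lie in $S$. By (X1), at least $\nu$ violated clauses avoid $W$.

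Each such clause has a link whose last vertex is in $S$ and whose literal is not. If its tail has no excess, then $S$ contains exactly the even vertices of the tail, so $a_1\notin S$. All $k+1$ connectors must then be covered by outlets, which forces a complete outlet pair. In either case the link accounts for a unit of excess, and different links account for different units.

*Step 4: the vector $y$.* For an assignment $\xi$, let $S(\xi)$ contain

- the true literals;
- on links of true literals, the even tail vertices and the outlets facing the tail;
- on links of false literals, the odd tail vertices and the outlets facing the literal;
- in each copy of $H$, a fixed vertex cover of size 13 containing the two selected outlets.

This set has size $p$. It covers all edges and all clauses satisfied by $\xi$. Let $y$ be the mean of $\chi_{S(\xi)}$ for uniform $\xi$. Membership of a location in $S(\xi)$ depends on at most two variables. Hence every distribution with uniform, pairwise independent coordinates gives the same mean.

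*Step 5: $y$ satisfies (4).* Deleting a customer from $A$ lowers $\tau(A)$ by at most one and cannot enlarge $N(A)$. So we may assume $\tau(A)\le t$.

Call a tail *complete* if all its edges belong to $A$. Each complete tail needs $\nu$ locations of its own, so there are at most $t/\nu\le\alpha\nu$ of them. Draw $\xi$ uniformly among the solutions of the equations that have a complete tail, and start from $S(\xi)$.

For every other equation, draw a uniform solution $\xi'$ of that equation alone. On each of its tails, fix an edge that is not in $A$, and use $S(\xi')$ in place of $S(\xi)$ beyond that edge.

The resulting random set $S$ covers all edges in $A$ and all clauses. Its mean is still $y$, since every tail vertex is selected with probability $1/2$ under either rule. Therefore
$$y(N(A))=\mathbb E\,|S\cap N(A)|\ge\tau(A).$$

Finally, $\tau(I)/p\ge1+\nu/(2p)=1+\Omega(1/\sqrt t\,)$. ∎

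## 5 Conclusions

We extended the lifting of Gaar and Sinnl from single customers to histories of $t$ customers. The resulting bound is valid for every instance, is computable in polynomial time for fixed $t$, and is never weaker than $LB^*$. In the plane and on minor-free networks, it can be attained with a fraction $O(t^{-1/2})$ of additional facilities.

Two questions remain open. Theorem 14 concerns the rank inequalities only, so the full relaxation $(\mathrm{PCLB}_t)$ might converge faster. Also, our results are theoretical, and the relaxation is too large to write down for big instances. Whether generating selected histories or rank inequalities pays off within branch-and-cut would require a computational study.
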